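\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of an Unknown Network in\\ Multi-Armed Bandits with Interference}
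\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experimenters often know that treatments spill over between units without knowing who affects whom.
We study this problem in the bandit model of Agarwal, Agarwal, Masoero and Whitehouse.
A learner treats $N$ units for $T$ rounds, and each unit's reward is an arbitrary function of its own treatment and those of $s-1$ others.
On a known network the optimal regret is of order $\sqrt T$, with no polynomial dependence on $N$.
We determine what $\sqrt T$ regret costs on an unknown network.
For every fixed $s\ge3$, every fixed number of treatments, and $T\ge N^{3s}$, the minimax regret is
\[
N^{(2s-3)/4}\sqrt T
\]
up to logarithmic factors.
The exponent is unchanged if each treatment affects at most two other units.
Thus the $T^{2/3}$ rate, which has been argued to be unavoidable, is beaten at polynomial horizons, but only at a price whose exponent grows with $s$.
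Guarantees based on each unit's noise separately lose a factor $N^{1/4}$.
Our algorithm pools evidence across units to identify a few of them, and then uses those few to design experiments that reveal the rest.
\end{abstract}

\section{Introduction}

A discount on one product changes the sales of its competitors, and a vaccine given to one person protects their contacts.
A platform or health agency that assigns treatments repeatedly must learn these spillovers while paying for its mistakes.
Usually it must also do so without a map of the network along which they travel.

Agarwal et al.~\cite{agarwal} formalized this as a multi-armed bandit (MAB) with \emph{sparse network interference}.
Each of $N$ units receives one of $\Act$ treatments per round, and its reward depends on the treatments in a neighborhood of size $s$.
Regret is measured in average reward against the best of all $\Act^N$ assignments.
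For known networks, regret $\tO(\sqrt{\Act^sT})$ is now known to be achievable, and it is nearly optimal on sparse graphs~\cite{jamshidi}.
For unknown networks, \cite{agarwal} obtained $\tO(N^{1/3}(\Act^sT)^{2/3})$ and argued that the exponent $2/3$ cannot be lowered.
They closed by asking for lower bounds, and for algorithms with the optimal dependence on $T$ and no cost in $N$.

We find the exact polynomial cost in $N$ of the optimal dependence on $T$.
The problem behaves like a MAB with $N^{s-3/2}$ arms.
To see where this number comes from, note that a unit has about $N^{s-1}$ possible neighborhoods.
If all units respond to the same hidden set of treatments, the learner may have to try the candidates one at a time.
A chi-square test across units checks each candidate $\sqrt N$ times faster than a single unit could.
The main work is to show that this saving is \emph{always} available, even when the hidden neighborhoods and reward functions of different units are unrelated.

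\paragraph{Contributions.}
Throughout, $\Act\ge2$ and $s\ge3$ are fixed.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For an arbitrary set of assignments and $\varepsilon\le N^{-3/4}$, we estimate the rewards to accuracy $\varepsilon$ uniformly on that set, using $\tO(N^{s-3/2}/\varepsilon^2)$ plays, all from within the set (Theorem~\ref{thm:est}).
\item This gives regret $\tO(N^{(2s-3)/4}\sqrt T+N^s)$ at every horizon (Theorem~\ref{thm:upper}).
It needs no additivity, no minimum effect size, and no bound on how many units a treatment affects.
\item We prove a matching lower bound for $T\ge N^{3s}$.
Up to a factor $N^{o(1)}$, it holds on networks of bounded degree (Theorem~\ref{thm:lower}).
\item If the noise may be dependent across units, the rate becomes $N^{(s-1)/2}\sqrt T$ (Proposition~\ref{prop:dep}).
So independence across units is worth a factor $N^{1/4}$.
\end{enumerate}

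\section{Related Work}

\textbf{Bandits with interference.}
Jia et al.~\cite{jia} treat spatially decaying interference and compete with constant assignments.
Jamshidi et al.~\cite{jamshidi} give graph-dependent bounds for known networks.
For unknown networks with no degree bound, their regret is $\tO(\sqrt{\Act^NT/N})$.
Wang et al.~\cite{wang} study sparse \emph{linear} interference.
Without information on the support they prove, in our normalization, an upper bound $\tO((sT)^{2/3})$ and a lower bound $\Omega(\sqrt{sT})$.
Gleich et al.~\cite{gleich} obtain $\sqrt T$ Bayesian regret for additive spillovers on an unknown network.
Beyond additivity, they recover the network first, using a known lower bound on the spillover effect.
None of these works determines the rate for general sparse rewards on an unknown network.

\textbf{Bandits with unknown sparse structure.}
The argument for $T^{2/3}$ in \cite{agarwal} appeals to the lower bound of Hao et al.~\cite{hao} for sparse linear bandits.
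That bound concerns a specially constructed action set and horizons that are short relative to the dimension.
The Fourier representation of \cite{agarwal} has dimension $\Act^N$, which suggests that $T^{2/3}$ should persist for exponentially long.
Our upper bound shows that it does not.
Unknown scopes also appear in factored Markov decision processes~\cite{rosenberg}.

\textbf{Techniques we build on.}
We use action elimination~\cite{evendar}, the halving algorithm~\cite{littlestone}, and the Kiefer--Wolfowitz argument~\cite{kw}.
The $\sqrt N$ gain of testing over estimation, and its second-moment converse, are classical~\cite{baraud,ingster}.
Subsampling at geometrically many scales is borrowed from streaming algorithms~\cite{indyk}.
Our central step, Lemma~\ref{lem:amp}, combines two further ideas.
One is a count of joint patterns, akin to bit-probe lower bounds~\cite{bmrv} and to fingerprints in the container method~\cite{bms,st}.
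The other is the exponential mechanism~\cite{mt}, together with the principle that stability implies generalization~\cite{dwork}.
Our bounded-degree instance uses Behrend's sphere argument~\cite{behrend}, in the manner of constructions of graphs with many large induced matchings~\cite{rs,ams}.

\section{Model \& Background}

We first give the protocol, then recall three facts about Poisson processes, and finally state the interference model.
We write $[N]=\{1,\dots,N\}$ and use boldface for assignments.
Constants may depend on $\Act$ and $s$.
The notation $\tO(\cdot)$ also hides an absolute power of the logarithm of the parameters involved.

\subsection{Problem Set-up}

In round $t\in[T]$ the learner plays an action $\ba_t\in[\Act]^N$.
For every unit $n\in[N]$ it observes $R_{nt}=r_n(\ba_t)+\xi_{nt}$, where $r_n:[\Act]^N\to[0,1]$ is unknown.

\begin{ass}\label{ass:noise}
The variables $\xi_{nt}$ are independent, centered and $1$-sub-Gaussian.
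The law of $\xi_{nt}$ may depend on $n$ but not on $t$.
\end{ass}

The second sentence is the usual stationarity of stochastic bandits. It is not imposed in \cite{agarwal}.

\textbf{Regret.}
Let $\bar r=N^{-1}\sum_nr_n$ and let $\ba^*$ maximize $\bar r$.
The regret is $\Reg_T=\sum_{t\le T}(\bar r(\ba^*)-\bar r(\ba_t))$.

\subsection{Background on Poisson Processes}\label{sec:poisson}

A Poisson process $\Phi$ with intensity $\theta$ on a finite set is a random multiset in which the elements $x$ occur independently, each a $\mathrm{Poisson}(\theta(x))$ number of times.
We use the following facts \cite[Chapters 4 and 5]{last}.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Suppose each point is independently deleted or replaced by a random mark, according to a law that depends only on the point. Then the marks form a Poisson process.
\item (Mecke formula.) For $h\ge0$, we have $\E\sum_{x\in\Phi}h(x,\Phi)=\sum_x\theta(x)\,\E\,h(x,\Phi+x)$, where $\Phi+x$ has one extra copy of $x$.
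\item For $h\ge0$, the expected sum of $h$ over ordered $q$-tuples of distinct points of $\Phi$ is $\sum_{x_1,\dots,x_q}h(x_1,\dots,x_q)\prod_i\theta(x_i)$. Copies of an element count as distinct points.
\end{enumerate}

\subsection{Model: Sparse Interference on an Unknown Network}

\begin{ass}\label{ass:sparse}
Each unit $n$ has an unknown neighborhood $\calN(n)\subset[N]$, with $n\in\calN(n)$ and $|\calN(n)|\le s$, such that $r_n(\ba)$ depends only on $\ba_{\calN(n)}$.
\end{ass}

This is the model of \cite{agarwal}, with their convention that a unit belongs to its own neighborhood.
We assume $N\ge s$.
Let $\mathfrak R(N,T)$ be the infimum over algorithms of the largest value of $\E\,\Reg_T$ under Assumptions~\ref{ass:noise} and~\ref{ass:sparse}.

\section{Network Multi-Armed Bandits with Unknown Interference}

To obtain $\sqrt T$ regret, a learner has to explore with actions that are already nearly optimal.
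The set of such actions can be very complicated, since the rewards can encode a Boolean circuit.
We therefore solve the estimation problem on an arbitrary set of actions.

\begin{theorem}\label{thm:est}
Let Assumptions~\ref{ass:noise} and~\ref{ass:sparse} hold with $s\ge3$.
Let $\calC\subset[\Act]^N$ be nonempty, $0<\varepsilon\le N^{-3/4}$ and $\delta\in(0,1)$.
There is a procedure $\textsc{Estimate}(\calC,\varepsilon,\delta)$ that plays $\tO(N^{s-3/2}/\varepsilon^2)$ actions, all in $\calC$, and returns functions $\widehat r_n$ such that, with probability at least $1-\delta$,
\[
\max_{\ba\in\calC}\ \frac1N\sum_{n=1}^N|\widehat r_n(\ba)-r_n(\ba)|\le\varepsilon .
\]
\end{theorem}

The procedure is specified and analyzed in Appendix~\ref{app:upper}.
Algorithm~\ref{alg:main} calls it on a shrinking set of actions.

\begin{algorithm}[ht]
\caption{Network Elimination with Unknown Interference}\label{alg:main}
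\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, failure probability $\delta$. Set $\calC_0=[\Act]^N$.
\For{$i=0,1,2,\dots$, until $T$ rounds have been played}
\State Set $\varepsilon_i=2^{-i}N^{-3/4}$ and $\delta_i=\delta/((i+1)(i+2))$.
\State Run $\textsc{Estimate}(\calC_i,\varepsilon_i,\delta_i)$ and set $\widehat r=N^{-1}\sum_n\widehat r_n$.
\State Set $\calC_{i+1}=\{\ba\in\calC_i:\widehat r(\ba)\ge\max_{\calC_i}\widehat r-2\varepsilon_i\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{How \textsc{Estimate} works.}
The procedure keeps a predictor for each unit and tries to refute it.
A refutation removes a third of that unit's candidate reward functions, so it can happen only logarithmically often.
Suppose that at some unknown action $\ba^\circ\in\calC$ most predictors are wrong by $\varepsilon$.
Let $D=N^{s-1}$.
A classical optimal design exposes each of these errors with probability $\pi\approx1/D$, so refuting them directly would take $D/\varepsilon^2$ plays.
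We double $\pi$ repeatedly until it reaches $\sqrt N/D$. Each doubling has two steps.

\emph{(1) Seeds.}
A quadratic statistic pooled over units screens random actions for errors.
When it fires, the unit's neighborhood is confined to a short list, and we can afford to learn its whole reward function.
Within the budget, this yields a random sample of $q\approx\sqrt{\pi D}$ fully identified units.

\emph{(2) Amplification.}
Whether an action agrees with $\ba^\circ$ on the neighborhoods of $q$ given units depends on $(s-1)q$ unknown coordinates.
There are only $\binom N{(s-1)q}\approx(N/q)^{(s-1)q}$ such sets of coordinates, far fewer than $D^q$.
Hence a design that rewards an action by a factor of about $(N/q)^{s-1}$ for each seed it exposes will expose most seeds.
One more seed would change the design by at most this factor.
So the design exposes units \emph{outside} the sample with probability about $q^{s-1}/D$.
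For $s\ge3$ this is at least $\pi$, and a logarithmic amount of extra sampling doubles it.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:noise} and~\ref{ass:sparse} hold with $s\ge3$.
For all $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg_T=\tO\big(N^{(2s-3)/4}\sqrt T+N^s\big).
\]
The same bound holds against the best action of any feasible set used as $\calC_0$.
\end{theorem}

We prove this in Appendix~\ref{app:regret}.
The second statement covers budget and capacity constraints, under which uniform exploration is not allowed.

\paragraph{Comparison to other approaches.}
We ignore logarithms and lower-order terms.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Explore-then-commit.} Our bound is below $T^{2/3}$, and hence below the bound of \cite{agarwal}, once $T\ge N^{3s-9/2}$.
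\item \emph{Global estimation.} The function $\bar r$ is linear in $O(N^s)$ features. Phased elimination for linear bandits \cite[Chapter 22]{lattimore}, applied to the average reward, gives $N^{s/2}\sqrt T$. This is larger by $N^{3/4}$.
\item \emph{Local estimation.} Without the pooled statistic, our method gives $N^{(s-1)/2}\sqrt T$. This is larger by $N^{1/4}$. By Proposition~\ref{prop:dep}, no guarantee that uses only the marginal law of each unit's noise can do better.
\end{enumerate}

\section{Lower Bounds for Unknown Interference}

We now show that the power of $N$ in Theorem~\ref{thm:upper} is optimal. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $s\ge3$, let $N$ be sufficiently large, let $T\ge N^{3s}$, and let the noise be standard Gaussian.
There are constants $c,C>0$ such that, for every algorithm:
\begin{enumerate}[label=(\alph*),leftmargin=*]
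\item some instance satisfying Assumption~\ref{ass:sparse} has $\E\,\Reg_T\ge c\,N^{(2s-3)/4}\sqrt T$;
\item some such instance, in which each treatment affects at most two other units, has $\E\,\Reg_T\ge e^{-C\sqrt{\log N}}N^{(2s-3)/4}\sqrt T$.
\end{enumerate}
\end{theorem}

Combining part (a) with Theorem~\ref{thm:upper} for $\delta=1/T$ gives our main result.

\begin{cor}
Fix $\Act\ge2$ and $s\ge3$. For all sufficiently large $N$ and all $T\ge N^{3s}$,
\[
c\,N^{(2s-3)/4}\sqrt T\ \le\ \mathfrak R(N,T)\ \le\ C\,N^{(2s-3)/4}\sqrt T\,(\log T)^{O(1)} .
\]
\end{cor}

\textbf{Dependence on degrees.}
The instance in part (a) has a few units that influence half of the population.
Part (b) shows that such hubs are not the source of the difficulty.

\textbf{Dependence on the noise.}
The saving of $N^{1/4}$ over local estimation does rely on independence across units.

\begin{prop}\label{prop:dep}
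Suppose the noise vectors are i.i.d.\ over rounds, with centered $1$-sub-Gaussian coordinates that may be arbitrarily dependent.
For $s\ge3$, large $N$ and $T\ge N^{3s}$, the minimax regret is $N^{(s-1)/2}\sqrt T$ up to logarithmic factors.
\end{prop}

\section{Conclusion}

At long horizons, not knowing a sparse interference network multiplies the minimax regret by $N^{(2s-3)/4}$, up to logarithms.
The optimal learner shares information across units even though their reward functions have no common parameters.
Our result is statistical.
The algorithm works with the full action set and is not computationally efficient, and we have not optimized the dependence on $\Act$ and $s$.
The case $s=2$ is not covered, because the amplification step needs two unknown neighbors.
We also do not determine the minimax regret for horizons below $N^{3s}$.

\appendix

\section{Proofs for the Upper Bound}\label{app:upper}

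Fix $\calC,\varepsilon,\delta$ as in Theorem~\ref{thm:est}.
Until Appendix~\ref{app:regret}, all actions, functions and measures are on $\calC$, and $\|\nu\|$ is the total mass of a measure $\nu$. Put
\[
k=s-1\ge2,\qquad D=N^k,\qquad W=\frac{D}{\sqrt N\,\varepsilon^2},\qquad \eta=\frac1{8\sqrt W},\qquad \ell=\Big\lceil C_*\log\frac N{\varepsilon\delta}\Big\rceil ,
\]
where the large constant $C_*$ is chosen last.
Here $\tO(x)$ means $O(\ell^{O(1)}x)$.
It suffices to reach error $\tO(\varepsilon)$ with $\tO(W)$ plays, since we can then divide $\varepsilon$ by a polylogarithmic factor.
Let $\calS_n$ be the family of $s$-subsets of $[N]$ that contain $n$, so $|\calS_n|\le D$.
By enlarging neighborhoods, we may assume $\calN(n)\in\calS_n$.

\textbf{Readings.}
For $v\le1$, a \emph{$v$-reading} at $\ba$ is the vector $y$ of average rewards over $\lceil2\ell/v^2\rceil$ fresh plays of $\ba$.
It satisfies $\max_n|y_n-r_n(\ba)|\le v$ except with probability $2Ne^{-\ell}$.
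We analyze an idealized process in which each $y_n$ is clipped to $[r_n(\ba)-v,\,r_n(\ba)+v]$.
We will exhibit $\tO(N)$ bad events, each of probability at most $e^{-\ell}$ given that no earlier one occurred.
Outside them, the idealized process succeeds within $\tO(W)$ plays.
The real procedure stops, with arbitrary output, if it would exceed this number of plays.
The two processes agree until a reading is clipped.
So the real procedure fails with probability $\tO(NW)e^{-\ell}$, which is at most $\delta$ for large $C_*$.

\subsection{Helper Lemmas}

For a partition $\calP$ of $\calC$, let $\calP(\ba)$ be the part containing $\ba$.

\begin{lemma}[Design]\label{lem:design}
For any partitions $\calP_1,\dots,\calP_p$ of $\calC$, there is a probability measure $\mu$ with $\sum_i1/\mu(\calP_i(\ba))\le\sum_i|\calP_i|$ for all $\ba$.
\end{lemma}

\begin{proof}
Let $\mu$ maximize $\sum_i\sum_{P\in\calP_i}\log\mu(P)$.
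The derivative toward the point mass at $\ba$ is $\sum_i1/\mu(\calP_i(\ba))-\sum_i|\calP_i|$, and it cannot be positive.
\end{proof}

\begin{lemma}[A median with few values]\label{lem:median}
Let $\calV$ be a finite nonempty set of functions $\calC\to[0,1]$, each taking at most $\Act^s$ values.
There is a function $m:\calC\to[0,1]$ with at most $3\Act^s$ values and the following property.
For each $\ba$, at least a third of the $f\in\calV$ have $f(\ba)\le m(\ba)$, and at least a third have $f(\ba)\ge m(\ba)$.
\end{lemma}

\begin{proof}
The admissible values of $m(\ba)$ form a closed interval $I_\ba$.
Fewer than a third of the $f(\ba)$ lie on each side of it, so more than a third lie in it.
If $p$ of these intervals are pairwise disjoint, a member of $\calV$ takes on average more than $p/3$ values. Hence $p<3\Act^s$.
For finitely many intervals on a line, the least number of points meeting all of them equals the largest number of disjoint ones (repeatedly pick the leftmost right endpoint).
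Choose $m(\ba)\in I_\ba$ among those points.
\end{proof}

The next lemma is the only place where independence across units is used.

\begin{lemma}[Pooled test]\label{lem:test}
Fix an action $\bb$, a nonempty set $H$ of units, known numbers $(m_n)_{n\in H}$, and $0<\tau\le4\sqrt{|H|}$.
Let $\Sigma=\sum_{n\in H}(r_n(\bb)-m_n)^2$.
There is a test using $O(\ell\sqrt{|H|}/\tau)$ plays of $\bb$ that passes with probability at least $1/2$ if $\Sigma\ge\tau$, and at most $e^{-\ell}$ if $\Sigma\le\tau/4$.
\end{lemma}

\begin{proof}
Let $y,y'$ be unclipped averages over two batches of $t=\lceil100\sqrt{|H|}/\tau\rceil$ plays.
The statistic $\sum_{n\in H}(y_n-m_n)(y'_n-m_n)$ has mean $\Sigma$ and variance at most
\[
2\Sigma/t+|H|/t^2\le\Sigma\tau/50+\tau^2/10^4 .
\]
By Chebyshev's inequality, comparing it with $\tau/2$ errs with probability at most $1/10$ in either case.
Take a majority of $4\ell$ repetitions and apply Hoeffding's inequality.
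\end{proof}

\subsection{Refuting Inaccurate Predictors}

Fix a scale $\gamma\in[\varepsilon,1]$ and let $L=\gamma/\varepsilon$.
Fix known predictors $m_n:\calC\to[0,1]$ for $n\in[N]$, each with at most $3\Act^s$ values, and let $g_n=r_n-m_n$.
A \emph{refutation} of unit $n$ is a $v$-reading $y$ at some $\ba$, with $v\ge\eta$, such that $|y_n-m_n(\ba)|>2v$.

\begin{prop}[Sweep]\label{prop:sweep}
Given $U\subset[N]$, there is a procedure that finds refutations for some units and removes them from $U$.
Outside $\tO(N)$ bad events, it uses $\tO(W)$ plays and the final $U$ satisfies
\[
\#\{n\in U:|g_n(\ba)|>\gamma\}=\tO(N/L)\qquad\text{for all }\ba\in\calC .
\]
\end{prop}

We set up the procedure here and finish the proof in Appendix~\ref{app:sweep}.

\textbf{Cells.}
For $S\in\calS_n$, define the \emph{coarse cell}
\[
P_{n,S}(\ba)=\{\bb:\bb_S=\ba_S,\ m_n(\bb)=m_n(\ba)\}.
\]
For each pair $(n,S)$ these cells partition $\calC$ into at most $3\Act^{2s}$ parts.
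Let $\mu_0$ be the design of Lemma~\ref{lem:design} for all these partitions.
Put $\Lambda_n(\ba)=\sum_{S\in\calS_n}1/\mu_0(P_{n,S}(\ba))$, and call $\ba$ \emph{light for $n$} if $\Lambda_n(\ba)\le LD$.

Next define a known label and a \emph{fine cell} by
\[
\psi_n(\ba)=\big(a_n,\ m_n(\ba),\ \one[\ba\text{ light for }n]\big),\qquad
Q_{n,S}(\ba)=\{\bb:\bb_S=\ba_S,\ \psi_n(\bb)=\psi_n(\ba)\}.
\]
Let $\mu_1$ be the design for the fine partitions, and put $\Lambda'_n(\ba)=\sum_{S\in\calS_n}1/\mu_1(Q_{n,S}(\ba))$. Then
\begin{equation}\label{eq:load}
\sum_n\big(\Lambda_n(\ba)+\Lambda'_n(\ba)\big)\le9\Act^{2s}ND\qquad\text{for all }\ba .
\end{equation}
The error set of unit $n$ at height $u$ is $X_n(u)=\{\ba\text{ light for }n:|g_n(\ba)|>u\}$.
The function $g_n$ is constant on each coarse cell with $S=\calN(n)$. Therefore
\begin{equation}\label{eq:cell}
\ba\in X_n(u)\quad\Longrightarrow\quad Q_{n,\calN(n)}(\ba)\subset X_n(u).
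\end{equation}

\textbf{Audits.}
To \emph{audit} a measure $\nu$ with $\|\nu\|\ge1$, do the following for each power of two $v\in[\frac12W^{-1/2},1]$.
Draw $\lceil4\ell\|\nu\|Wv^2\rceil$ actions from $\nu/\|\nu\|$, take a $(v/4)$-reading at each, and remove the refuted units from $U$.
This costs $\tO(\|\nu\|W)$ plays.

A draw with $|g_n(\ba)|>v$ refutes $n$.
If $\nu(|g_n|>v)\ge1/(4Wv^2)$, the probability of no such draw is at most $e^{-\ell}$, and we count this as a bad event.
Rounding $v$ down to a power of two, we find that every unit left in $U$ satisfies
\begin{equation}\label{eq:audit}
\nu(|g_n|>v)<\frac1{Wv^2}\ \text{ for all }v\ge W^{-1/2},
\qquad\text{and hence}\qquad
\int g_n^2\,d\nu\le\frac{\|\nu\|+\log W}W .
\end{equation}
Since $W\gamma^2\ge N^{3/2}>4$, we may take $v=\gamma/2$. This gives
\begin{equation}\label{eq:pistar}
\nu(|g_n|>\gamma/2)<\pi_*:=\frac4{W\gamma^2}=\frac{4\sqrt N}{DL^2}.
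\end{equation}

\textbf{Levels.}
Put
\[
\pi_j=\frac{2^j}{LD},\qquad w=\frac\gamma{24\ell},\qquad u_j=\gamma-12jw .
\]
Let $J\ge0$ be least with $\pi_J\ge\pi_*$. Then $J\le\ell$ and $u_J\ge\gamma/2$.
The sweep builds measures $\mu_0+\mu_1=\nu_0\le\nu_1\le\dots\le\nu_J$, all of mass $O(\ell^3)$, and audits each one as soon as it is built.

The next two subsections describe the step from $\nu_j$ to $\nu_{j+1}$, for $j<J$.
The set $U$ is frozen during this step, and we condition on the success of the audit of $\nu_j$.
Write $\nu,\pi,u,u'$ for $\nu_j,\pi_j,u_j,u_{j+1}$.
Call $n\in U$ \emph{pending} if
\[
\nu(X_n(u))\ge\pi\qquad\text{and}\qquad\nu(X_n(u'))<2\pi .
\]
Since $j<J$, we have $1\le L\le\pi DL^2<4\sqrt N$, and so $\gamma=L\varepsilon<4N^{-1/4}$. Set
\[
q=\big\lceil L\sqrt{\pi D}\,\big\rceil,\qquad B=\lceil N/L\rceil,\qquad\beta=32q/B .
\]
These parameters satisfy
\begin{equation}\label{eq:params}
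\pi DL^2\le q^2,\qquad q\le2L\sqrt{\pi D}\le4N^{1/4},\qquad\beta N\le32qL .
\end{equation}

\subsection{Sampling Seeds}

Let $H(\bb)$ be the set of $n\in U$ such that $\bb$ is light for $n$ and $\Lambda'_n(\bb)\ge1/(2\pi)$.
By \eqref{eq:load}, $|H(\bb)|=O(\pi ND)$.
Draw a Poisson process of \emph{trials} $(\bb,d)$, where $\bb\in\calC$ and $d\in[N]$ is a power of two, with intensity $\beta d\,\nu(\bb)/\pi$.
Each trial runs as follows, with fresh plays.

\begin{enumerate}[leftmargin=*]
\item Stop if $|H(\bb)|<d$.
Otherwise run the test of Lemma~\ref{lem:test} on $\Sigma(\bb)=\sum_{n\in H(\bb)}g_n(\bb)^2$ with $\tau=d\gamma^2/4$, and stop unless it passes.
The lemma applies because $\tau\le4|H(\bb)|/\sqrt N\le4\sqrt{|H(\bb)|}$.
\item Take a $w$-reading $y$ at $\bb$, and let $F=\{n\in H(\bb):|y_n-m_n(\bb)|>u-w\}$.
Stop unless $d\le|F|<2d$. Pick $n\in F$ uniformly.
\item Form the list of $S\in\calS_n$ with $\mu_0(P_{n,S}(\bb))<\pi_*$, and stop if it is empty.
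For each listed $S$ and each pattern $\ba_S$ that occurs in $\calC$, take a $w$-reading at one action with that pattern.
The readings of unit $n$ define a function $f_S$ of $\ba_S$.
\item While two remaining functions $f_S$ differ by more than $4w$ at some action, take a $w$-reading there.
Delete every $f_S$ whose value there is more than $2w$ from the reading of unit $n$.
Let $f$ be a survivor, and stop if there is none.
\item Let $X=\{\ba\text{ light for }n:|f(\ba)-m_n(\ba)|>u-7w\}$.
If $\nu(X)<2\pi$, output the \emph{seed} $(n,X)$.
\end{enumerate}

By Assumption~\ref{ass:noise} and (P1), the seeds form a Poisson process $\Phi$.
Let $\beta_n$ be the expected number of seeds with unit $n$.

\begin{lemma}[Seeds]\label{lem:seeds}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The set in step 5 satisfies $X_n(u-2w)\subset X\subset X_n(u')$.
\item We have $\beta_n\le2\beta$ for all $n$, and $\beta_n\ge\beta/4$ for pending $n$.
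\item Outside $O(\ell)$ bad events, sampling $\Phi$ takes $\tO(W)$ plays.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $n\in F$, then $\bb\in X_n(u-2w)$, so $|g_n|>\gamma/2$ on all of $P_{n,\calN(n)}(\bb)$.
By \eqref{eq:pistar} and $\mu_0\le\nu$, the list contains $\calN(n)$.
The function $f_{\calN(n)}$ is within $w$ of $r_n$ everywhere on $\calC$, so it is never deleted.
Every survivor is therefore within $5w$ of $r_n$. This gives both inclusions, as $u'=u-12w$.

(b) The law of the set $F$ at $\bb$ depends neither on $d$ nor on the test.
If $\beta_n>0$, then step 5 and part (a) give $\nu(X_n(u-2w))<2\pi$.
A given member of $F$ is picked with probability at most $1/d$. Hence
\[
\beta_n\le\frac\beta\pi\sum_\bb\nu(\bb)\sum_d\P\big(n\in F,\ d\le|F|<2d\big)\le\frac\beta\pi\,\nu(X_n(u-2w))\le2\beta .
\]
Now let $n$ be pending and $\bb\in X_n(u)$.
By \eqref{eq:cell}, $\mu_1(Q_{n,\calN(n)}(\bb))\le\nu(X_n(u))<2\pi$.
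So $n\in H(\bb)$, and $n\in F$ always.
If $d\le|F|<2d$ has positive probability, then $|H(\bb)|\ge d$ and $\Sigma(\bb)\ge d\gamma^2/4$, so the test passes with probability at least $1/2$.
Unit $n$ is then picked with probability at least $1/(2d)$.
Its seed is always output, because $\nu(X)\le\nu(X_n(u'))<2\pi$.
Summing over $d$ and $\bb$ gives $\beta_n\ge\beta\,\nu(X_n(u))/(4\pi)\ge\beta/4$.

(c) At scale $d$ there are $\beta d\|\nu\|/\pi$ trials on average, and each test costs $\tO(\sqrt{\pi ND}/(d\gamma^2))$.
By \eqref{eq:params}, the product is
\[
\tO\Big(\frac{\beta}{\gamma^2}\sqrt{\frac{ND}\pi}\Big)=\tO\Big(\frac{L^2D}{\sqrt N\gamma^2}\Big)=\tO(W).
\]
By \eqref{eq:audit}, $\int\Sigma\,d\nu=\tO(N/W)$.
Using Lemma~\ref{lem:test}, Markov's inequality and $e^{-\ell}\le\pi_*$, the expected number of passed tests is at most
\[
\sum_d\frac{\beta d}\pi\Big(\frac{16}{d\gamma^2}\int\Sigma\,d\nu+e^{-\ell}\|\nu\|\Big)
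=\tO\Big(\frac{\beta N\pi_*}\pi\Big)=\tO\Big(\sqrt{\frac N{\pi D}}\Big)=\tO(\sqrt{NL}).
\]
Since $\bb$ is light for $n$, the list has at most $LD\pi_*=4\sqrt N/L$ members.
Each reading in step 4 deletes one of them.
So steps 2--5 cost $\tO(\sqrt N/(L\gamma^2))$ per passed test.
The product of the last two bounds is $\tO(N/\gamma^2)$, which is $\tO(W)$ because $k\ge2$.

Finally, the number of trials at each scale and the number of passed tests are Poisson.
A Poisson variable of mean $x$ exceeds $2x+\ell$ with probability at most $e^{-\ell}$.
A single trial costs $\tO(\sqrt N/\gamma^2)=\tO(W)$, so the additive $\ell$ is harmless.
\end{proof}

\subsection{From Seeds to a Better Design}

\begin{lemma}[Amplification]\label{lem:amp}
From $\Phi$ the learner can compute a measure $\rho_\Phi$ of mass $O(\ell)$ with the following property.
Let $G$ be a fixed set of $B$ pending units, and suppose some action $\ba^\circ$ lies in $X_n(\gamma)$ for all $n\in G$. Then
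\[
\E\,\#\{n\in G:\rho_\Phi(X_n(u'))\ge2\pi\}\ge B/16 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a design for $q$ units at once.}
For $I=(n_1,\dots,n_q)\in[N]^q$ and a set $R\subset[N]$ of size $\min(kq,N)$, partition $\calC$ according to $(\ba_R,\psi_{n_1}(\ba),\dots,\psi_{n_q}(\ba))$.
There are at most $(6\Act^{2s})^q$ parts.
There are at most $(4N/q)^{kq}$ choices of $R$; this includes the case $kq>N$, since $q\le4N$.
Let $\mu$ be the design of Lemma~\ref{lem:design} for all these partitions, and put $\lambda_0=6\Act^{2s}(4N/q)^k$.

Let $E_I=\bigcap_iQ_{n_i,\calN(n_i)}(\ba^\circ)$.
For each $I$, some $R$ contains all the sets $\calN(n_i)\setminus\{n_i\}$.
For that $R$, the part containing $\ba^\circ$ lies in $E_I$. Hence
\begin{equation}\label{eq:tuples}
\sum_{I\in[N]^q}\frac1{\mu(E_I)}\le(N\lambda_0)^q .
\end{equation}

\emph{Step 2: the new measure.}
Put $\lambda=2^{17}L\lambda_0$ and $M=\lceil2^{14}L\log\lambda\rceil$.
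An action \emph{covers} the seed $(n,X)$ if it lies in $X$.
Define a probability measure on $\calC^M$ by
\[
\Gamma_\Phi(\ba^1,\dots,\ba^M)\ \propto\ \lambda^{\#\{\text{seeds covered by at least one }\ba^i\}}\prod_{i=1}^M\mu(\ba^i).
\]
It is exchangeable.
Let $\rho_\Phi$ be $4\pi\lambda M$ times its one-coordinate marginal.
By \eqref{eq:params} and $k\ge2$, the mass of $\rho_\Phi$ is $O(\ell\,\pi DL^2/q^k)=O(\ell)$.
The definition does not involve $G$ or $\ba^\circ$.

\emph{Step 3: most seeds from $G$ are covered.}
Call $\Phi$ \emph{regular} if every set of $q$ seeds, with units $I$, has $\mu(E_I)\ge(e/\lambda)^q$.
By (P3), Lemma~\ref{lem:seeds}(b), \eqref{eq:tuples} and \eqref{eq:params}, the expected sum of $1/\mu(E_I)$ over all sets of $q$ seeds is at most
\[
\frac{(2\beta N\lambda_0)^q}{q!}\le(64eL\lambda_0)^q\le\Big(\frac\lambda{256e}\Big)^q .
\]
By Markov's inequality, $\Phi$ is regular except with probability $1/256$.

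Given $\Phi$, draw $(\ba^1,\dots,\ba^M)$ from $\Gamma_\Phi$.
Let $Y$ be the number of seeds with unit in $G$ that are covered by none of $\ba^1,\dots,\ba^{M-1}$.
Let $V(\ba)$ be the number of seeds, of any unit, covered by $\ba$ and by none of $\ba^1,\dots,\ba^{M-1}$.
By exchangeability,
\[
\E V(\ba^M)\le\E|\Phi|/M\le64qL/M .
\]
Given $\Phi$ and the first $M-1$ actions, $\ba^M$ has law $\mu(\ba)\lambda^{V(\ba)}/Z$, with normalizer $Z\ge1$.
Its relative entropy with respect to $\mu$ is nonnegative, so $\log Z$ is at most the conditional mean of $V(\ba^M)\log\lambda$.
Thus $\E\log Z\le q/256$.

Suppose $\Phi$ is regular and $Y\ge q$. Choose $q$ of the seeds counted by $Y$, with units $I$.
By \eqref{eq:cell} and Lemma~\ref{lem:seeds}(a), every action of $E_I$ covers all of them.
So $Z\ge\lambda^q\mu(E_I)\ge e^q$.
It follows that $\P(Y\ge q)\le1/256+1/256=1/128$.

Let $\theta=\sum_{n\in G}\beta_n$, so $\theta\ge\beta B/4=8q$.
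The variable $Y$ is at most the number of seeds from $G$, which is Poisson with second moment at most $2\theta^2$.
By the Cauchy--Schwarz inequality,
\[
\E Y\le q+\sqrt{2\theta^2/128}\le\theta/4 .
\]

\emph{Step 4: units outside the sample.}
Draw $x=(n,X)$, independently of $\Phi$, from the seed intensity restricted to $G$ and divided by $\theta$.
Let $\mathcal H$ be the event that some $\ba^i$ lies in $X$.
By (P2), the expected number of seeds from $G$ covered by no $\ba^i$ equals $\theta\,\E[1-\Gamma_{\Phi+x}(\mathcal H)]$.
This number is at most $\E Y\le\theta/4$.
Hence $\Gamma_{\Phi+x}(\mathcal H)\ge1/2$ with probability at least $1/2$.

Adding $x$ multiplies the weights on $\mathcal H$ by $\lambda$ and does not decrease the normalizer.
With a union bound and Lemma~\ref{lem:seeds}(a), this gives
\[
\Gamma_{\Phi+x}(\mathcal H)\le\lambda\,\Gamma_\Phi(\mathcal H)\le\frac{\rho_\Phi(X)}{4\pi}\le\frac{\rho_\Phi(X_n(u'))}{4\pi}.
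\]
Therefore $\sum_{n\in G}(\beta_n/\theta)\,\P\big(\rho_\Phi(X_n(u'))\ge2\pi\big)\ge1/2$.
The lemma follows because $\beta_n/\theta\le8/B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sweep}}\label{app:sweep}

At level $j$, sample $32\ell$ independent seed processes $\Phi_i$ and set $\nu_{j+1}=\nu_j+\sum_i\rho_{\Phi_i}$.
Each level adds mass $O(\ell^2)$, so all masses are $O(\ell^3)$, as claimed.
The audits and seeds cost $\tO(W)$ in total.

For the analysis of level $j$ we track a set of units, initially the pending ones.
Before $\Phi_i$ is drawn, greedily extract from the tracked set disjoint groups $G$ of size $B$ with $\bigcap_{n\in G}X_n(\gamma)\ne\emptyset$.
Declare the leftover units \emph{exempt} and stop tracking them.
Each action lies in $X_n(\gamma)$ for fewer than $B$ of these leftover units.
After $\Phi_i$ is drawn, stop tracking the units with $\rho_{\Phi_i}(X_n(u_{j+1}))\ge2\pi_j$.

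By Lemma~\ref{lem:amp}, applied to each group, each repetition multiplies the expected size of the tracked set by at most $15/16$.
The tracked set is therefore empty at the end, except with probability $Ne^{-2\ell}\le e^{-\ell}$.
Then every $n\in U$ that is not exempt satisfies
\begin{equation}\label{eq:step}
\nu_j(X_n(u_j))\ge\pi_j\quad\Longrightarrow\quad\nu_{j+1}(X_n(u_{j+1}))\ge\pi_{j+1}.
\end{equation}
For units that are not pending, \eqref{eq:step} holds by definition.

Now fix $\ba$, and let $n$ survive all audits with $|g_n(\ba)|>\gamma$.
By \eqref{eq:load}, only $O(N/L)$ units have $\Lambda_n(\ba)>LD$ or $\Lambda'_n(\ba)>LD$.
If $n$ is not one of them, then $\ba\in X_n(\gamma)$, and \eqref{eq:cell} gives $\nu_0(X_n(u_0))\ge1/(LD)=\pi_0$.
If $n$ were never exempt, \eqref{eq:step} would give $\nu_J(|g_n|>\gamma/2)\ge\pi_*$, contradicting \eqref{eq:pistar} for the last audit.
So $n$ is exempt at some level.
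At most $32\ell JB$ exempt units have $\ba\in X_n(\gamma)$.
When $J>0$ we have $L<4\sqrt N$, so $B=O(N/L)$. This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Let $\mathcal F_n$ be the set of functions $\calC\to\eta\mathbb Z\cap[0,1]$ that depend only on the coordinates in some $S\in\calS_n$.
Then $\log|\mathcal F_n|\le\ell$, and some $\widetilde r_n\in\mathcal F_n$ is within $\eta$ of $r_n$ everywhere.

For each scale $\gamma_i=2^{-i}\in[\varepsilon,1]$, start with $\calV_n=\mathcal F_n$ and all units unfinished.
Repeat the following until all units are finished.
\begin{enumerate}[leftmargin=*]
\item Obtain $m_n$ from $\calV_n$ by Lemma~\ref{lem:median}. Run a sweep at scale $\gamma_i$, with $U$ the set of unfinished units.
\item Each unit that survives the sweep is finished, with $m^{(i)}_n=m_n$.
\item For each refuted unit, take a refuting $v$-reading $y$ at $\ba$. Delete from $\calV_n$ all $f$ with $|f(\ba)-y_n|>2v$.
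\end{enumerate}
Since $v\ge\eta$, step 3 keeps $\widetilde r_n$.
By Lemma~\ref{lem:median}, it deletes at least a third of $\calV_n$.
So there are $O(\ell)$ sweeps per scale, and the total cost is $\tO(W)$.
Summing Proposition~\ref{prop:sweep} over the sweeps gives
\begin{equation}\label{eq:scale}
\#\{n:|m^{(i)}_n(\ba)-r_n(\ba)|>\gamma_i\}=\tO(N\varepsilon/\gamma_i)\qquad\text{for all }\ba\text{ and }i .
\end{equation}

It remains to combine the scales. Fix $n$ and $\ba$.
Let $x_0=m^{(0)}_n(\ba)$, and let $x_i$ be the point of $[x_{i-1}-3\gamma_i,\,x_{i-1}+3\gamma_i]$ nearest to $m^{(i)}_n(\ba)$.
Output the last $x_i$ as $\widehat r_n(\ba)$.
Call scale $i$ accurate if $|m^{(i)}_n(\ba)-r_n(\ba)|\le\gamma_i$. Scale $0$ is always accurate.
As long as all scales so far are accurate, $x_i=m^{(i)}_n(\ba)$.
If every scale is accurate, the error is at most $2\varepsilon$.
If $i$ is the first inaccurate scale, the error is at most $\gamma_{i-1}+\sum_{i'\ge i}3\gamma_{i'}\le8\gamma_i$.
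By \eqref{eq:scale}, the sum of the errors over $n$ is at most $2N\varepsilon+\sum_i8\gamma_i\,\tO(N\varepsilon/\gamma_i)=\tO(N\varepsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:regret}

With probability at least $1-\sum_i\delta_i=1-\delta$, every call to \textsc{Estimate} succeeds.
Then the best action of $\calC_0$ is never eliminated.
For $i\ge1$, every action of $\calC_i$ has gap at most $4\varepsilon_{i-1}=8\varepsilon_i$.
Phase $0$ lasts $\tO(N^s)$ rounds.
Put $\Delta=N^{(2s-3)/4}/\sqrt T$.
The later phases with $\varepsilon_i\le\Delta$ contribute at most $8T\Delta$.
The remaining phases contribute $\sum_{i:\varepsilon_i>\Delta}\tO(N^{s-3/2}/\varepsilon_i)=\tO(N^{s-3/2}/\Delta)$.
Adding the three terms proves the theorem. \qed

\section{Proofs for the Lower Bounds}\label{app:lower}

Our instances only distinguish treatment $1$ from the other treatments, so we regard treatments as bits.
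As before, $k=s-1$.

\subsection{Helper Lemma}

A \emph{$(K,p)$-lock} consists of the following.
There is an instance $r^0$ and a set of \emph{valid} actions.
Valid actions maximize $\bar r^0$, and all other actions have gap at least $1/N$.
For each \emph{key} $\kappa\in[K]$ there is a set $F_\kappa$ of $p$ units with $r^0_n\equiv1/2$, and there are $\{0,1\}$-valued functions $I_{n,\kappa}(\ba)$ for $n\in F_\kappa$.
An action \emph{hits} $\kappa$ if some $I_{n,\kappa}$ equals $1$. We require:
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item for each $\kappa$, valid actions realize every value of $(I_{n,\kappa})_{n\in F_\kappa}$ in $\{0,1\}^p$;
\item each valid action hits at most one key.
\end{enumerate}
For signs $\sigma\in\{\pm1\}^{F_\kappa}$ and $\Delta>0$, let $r^{\kappa,\sigma}$ agree with $r^0$, except that $r^{\kappa,\sigma}_n=\frac12+\Delta\sigma_nI_{n,\kappa}$ for $n\in F_\kappa$.

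\begin{lemma}\label{lem:lock}
Consider a $(K,p)$-lock with standard Gaussian noise, $K\ge18$ and $T\ge K^3N^2$.
For a suitable $\Delta\le1/4$, every algorithm has
\[
\E\,\Reg_T\ge\frac{p^{3/4}}{400N}\sqrt{KT}
\]
on $r^0$ or on some $r^{\kappa,\sigma}$.
\end{lemma}

\begin{proof}
Put $h=\lceil8T/K\rceil\le9T/K\le T/2$ and $\Delta=(2h\sqrt p)^{-1/2}$.
Since $T/(KN)\ge\sqrt{KT}$, we may assume that the expected regret on $r^0$ is at most $T/(KN)$.
Then the algorithm plays at most $T/K$ invalid actions on average.
Let $T_\kappa$ be the number of rounds that hit $\kappa$.
By (L2), $\sum_\kappa\E_0T_\kappa\le T+K\cdot T/K=2T$.
So some $\kappa$ has $\P_0(T_\kappa\le h)\ge3/4$.

Fix this $\kappa$ and draw $\sigma$ uniformly.
Generate in advance a $p\times h$ array.
Its entry $(n,i)$ is the reward of unit $n$, minus $1/2$, in the $i$th round with $I_{n,\kappa}=1$.
The event $\{T_\kappa\le h\}$ is determined by this array and by independent randomness whose law is the same in all the instances.
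Under $r^0$ the entries are independent standard Gaussians.
Under $r^{\kappa,\sigma}$, row $n$ is shifted by $\Delta\sigma_n$.
The $\chi^2$-divergence of the mixture over $\sigma$ from the null is
\[
\E_{\sigma,\sigma'}\,e^{h\Delta^2\langle\sigma,\sigma'\rangle}-1=\cosh(h\Delta^2)^p-1\le e^{ph^2\Delta^4/2}-1=e^{1/8}-1 .
\]
The total variation distance is therefore at most $\frac12\sqrt{e^{1/8}-1}<1/5$.
So $T_\kappa\le h$ has probability at least $11/20$ under the mixture.

With probability at least $1/2$, at least $p/2$ signs are positive.
Both events occur with probability at least $1/20$.
When they do, (L1) shows that each round not hitting $\kappa$ has regret at least $\Delta p/(2N)$, and there are at least $T/2$ such rounds.
The expected regret is thus at least $T\Delta p/(80N)$.
Substituting $\Delta\ge\sqrt{K/(18T\sqrt p)}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

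Both locks below have $K\le N^k$, so $T\ge N^{3s}$ implies $T\ge K^3N^2$.
In $r^0$, some units have as their reward the indicator of a constraint, and all other units have reward $1/2$.
An action is valid if it satisfies every constraint.

\textbf{Part (a).}
Let $m=\lfloor N/(4k)\rfloor$.
For $i\in[k]$ and $j\in[m]$, take two units, with treatments $x_{ij}$ and $z_{ij}$.
The second unit carries the constraint $z_{ij}=z_{i,j-1}+x_{ij}$ over the integers, where $z_{i0}=0$.
This involves at most three treatments, including its own.
The constraints can be satisfied exactly when $\sum_jx_{ij}\le1$ for every $i$.

The keys are $\kappa\in[m]^k$.
Let $F_\kappa$ be the remaining $p\ge N/2$ units, with treatments $y_n$, and put $I_{n,\kappa}=y_n\prod_ix_{i\kappa_i}$.
Conditions (L1) and (L2) hold, and all neighborhoods have size at most $s$.
Lemma~\ref{lem:lock} gives regret $\Omega(N^{k/2-1/4}\sqrt T)$, as claimed.

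\textbf{Part (b).}
Let $d=\lceil\sqrt{\log N}\rceil$ and $\mathcal B=\{0,\dots,m-1\}^d$, with $m$ chosen below.
By the pigeonhole principle, for some $\varrho$ the sphere $\mathcal Z=\{z\in\mathcal B:\|z\|^2=\varrho\}$ has at least $m^d/(dm^2)$ points.
The keys are the tuples $\kappa=(z_1,\dots,z_k)\in\mathcal Z^k$.

Consider a Boolean circuit whose inputs encode integer vectors $z'_1,\dots,z'_k$ and integers $c'_1,\dots,c'_k$, with enough bits for vectors in $\mathcal B$ and integers below $dm^2$.
For $v\in\mathcal B$, $v'\in\mathcal B+\mathcal B$ and $i\in[k]$, its outputs are
\[
\alpha_v=\one\big[\|z'_i\|^2=\varrho\text{ and }\langle v,z'_i\rangle=c'_i\text{ for all }i\big],
\qquad
x_{i,v'}=\one\big[\langle v',z'_i\rangle=c'_i+\varrho\big].
\]
Using copy gates, we arrange that fan-in and fan-out are at most two and that output gates feed no other gate.

Make each input bit a unit with no constraint.
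Make each gate a unit, constrained to have as its treatment the value of the gate on the treatments of its inputs.
For each $v\in\mathcal B$, add a unit $v$ with treatment $y_v$, and another unit carrying the constraint $y_v\le\alpha_v$.
Each output needs polylogarithmically many gates.
So for $m\le N$, this uses at most $(2m)^d(\log N)^{C'}$ units, where $C'$ is a constant.
Take the largest $m$ for which this is at most $N$, and pad with idle units.
Then $m^d=Ne^{-O(\sqrt{\log N})}$ and $dm^2=e^{O(\sqrt{\log N})}$.

For each key, the pigeonhole principle gives integers $c_1,\dots,c_k$ and a set $F_\kappa\subset\mathcal B$ of size $p=\lceil m^d/(dm^2)^k\rceil$ on which $\langle v,z_i\rangle=c_i$ for all $i$.
For $v\in F_\kappa$, put
\[
I_{v,\kappa}=y_v\prod_{i=1}^kx_{i,v+z_i}.
\]
With inputs $z'_i=z_i$ and $c'_i=c_i$, we have $\alpha_v=x_{i,v+z_i}=1$ for all $v\in F_\kappa$.
The treatments $y_v$ on $F_\kappa$ are then free, which gives (L1).

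Suppose a valid action with inputs $(z',c')$ has $I_{v,\kappa}=1$.
Then for all $i$ we have $\|z'_i\|^2=\varrho$, $\langle v,z'_i\rangle=c'_i$ and $\langle v+z_i,z'_i\rangle=c'_i+\varrho$.
Hence $\langle z_i,z'_i\rangle=\varrho$, and so $\|z_i-z'_i\|^2=0$.
The inputs therefore determine the key, which gives (L2).

In $r^{\kappa,\sigma}$, the treatment $x_{i,v'}$ affects at most one other unit, namely $v'-z_i$.
So every treatment affects at most two other units, and neighborhoods have size at most $s$.
Finally, $K=N^ke^{-O(\sqrt{\log N})}$ and $p=Ne^{-O(\sqrt{\log N})}$.
Lemma~\ref{lem:lock} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:dep}}

For the upper bound, run the procedure of Appendix~\ref{app:upper} with $W=4D/\varepsilon^2$.
Then $\pi_*=4/(W\gamma^2)=1/(DL^2)\le\pi_0$, so $J=0$ and each sweep is a single audit.
Lemma~\ref{lem:test} is never used, so the analysis holds under any dependence across units.
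The argument of Appendix~\ref{app:regret} gives regret $\tO(\sqrt{DT}+N^{s+1/2})$, and the first term dominates for $T\ge N^{3s}$.

For the lower bound, modify the construction in part (a).
Take $I_{n,\kappa}=\prod_ix_{i\kappa_i}$ and all signs positive.
In each round, give all $p$ units of $F_\kappa$ the same standard Gaussian noise.
In the proof of Lemma~\ref{lem:lock}, the rows of the array now coincide, and the $\chi^2$-divergence is $e^{h\Delta^2}-1$.
Taking $\Delta=(8h)^{-1/2}$ again gives $T_\kappa\le h$ with probability at least $11/20$.
Each round that does not hit $\kappa$ costs at least $\Delta/2$.
Hence the regret is $\Omega(\sqrt{KT})=\Omega(N^{(s-1)/2}\sqrt T)$. \qed

\end{document}
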